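# Scaled Relative Graphs That Touch: Nonlinear Feedback Stability at Zero Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard scaled relative graph (SRG) separation theorem of Chen, Khong and Sepulchre requires a positive distance between two SRGs, one stable open-loop system, and a zero second input. We extend it to loops with two inputs and two possibly unbounded systems whose hard SRGs lie in regions that touch. The regions need not be convex. We assume uniform well-posedness, a finite-time condition that is also necessary.

Suppose the regions meet at nonreal corners with no common tangent ray and with angles at most $\pi\beta$, where $0<\beta<1$. Then the loop has finite incremental gain from $\ell_p(\mathcal L_2)$ to $\ell_q(\mathcal L_2)$, with $p=2/(1+\beta)$ and $q=2/(1-\beta)$. For smooth contact the same holds with $\beta=1$. At corners, full incremental $\mathcal L_2$ stability is recovered if the open-loop systems are differentiable and their memory has a finite moment of order $\beta$. When a corner has angle $\pi\beta$, neither the two exponents nor the order of the moment can be improved.

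**Index Terms.** Scaled relative graph, graph separation, incremental stability, critical case, numerical range.

## I. Introduction

Graphical stability tests are usually stated with a strict inequality. The loop gain must be below one, or one of two passive components must dissipate. Zames' conic sector theorem [2] puts both statements in one form, in which a circle separates the two components with room to spare. Lossless and critically tuned systems leave no such room. For them, dissipativity arguments can still give Lyapunov stability [3], provided that one quadratic supply rate serves for the whole loop.

The scaled relative graph (SRG) of Ryu, Hannah and Yin [4] replaces conic sectors by general subsets of the plane. Chaffey, Forni and Sepulchre [5] applied it to feedback, and an example in [6] showed that disjoint SRGs at distance zero need not give finite incremental gain. Chen, Khong and Sepulchre [1] introduced the hard SRG and proved the following result. If $\boldsymbol P$ is stable and its hard SRG is at positive distance from the inverse hard SRG of $\boldsymbol C$, then the well-posed loop with zero second input is stable [1, Th. 1]. Later work treats unstable linear plants [7], soft–hard equivalence [8], and gap homotopies for unbounded systems [9]. The stability tests in these papers rest on strict separation. The extension to two inputs is posed as open in [1] and again in [9].

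This paper asks what remains when the distance is zero. The answer is that *the angle at which the regions touch determines how much summability the loop loses.* Our contributions are the following.

1. At positive chordal distance, the theorem holds with both inputs and with neither system stable (Proposition 1).
2. For three kinds of contact, a uniformly well-posed loop has finite incremental gain between two spaces determined by the contact (Theorem 1).
3. At corners, a moment condition on memory, together with a regularity condition, restores $\mathcal L_2$ stability (Theorem 2).
4. These exponents are optimal whenever a region fills the stated angle at a nonreal contact (Theorem 3).

For example, let both components of a uniformly well-posed negative feedback loop be incrementally passive with incremental gain at most one. Neither the passivity theorem nor the small-gain theorem applies. We show that the loop has finite incremental gain from $\ell_{4/3}(\mathcal L_2)$ to $\ell_4(\mathcal L_2)$.

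Section II fixes notation, and Section III describes SRGs and their contacts. Section IV contains the results and a comparison with earlier work. Section V concludes. The main operator estimate is proved in the Appendix.

## II. Notation and Preliminaries

A system is a causal map $\mathcal L_{2e}^n\to\mathcal L_{2e}^n$ that sends $0$ to $0$. It is *stable* if it has finite incremental $\mathcal L_2$ gain. We write $\Gamma_t$ for truncation to $[0,t)$, $E_k$ for restriction to the *cell* $[k,k+1)$, $\Delta$ for the difference of two trajectories, and $\|\cdot\|$ for the $\mathcal L_2$ norm. The unit of time is arbitrary. The norm of $\ell_p(\mathcal L_2)$ is
$$\|x\|_{(p)}=\big\|(\|E_kx\|)_{k\ge0}\big\|_{\ell_p},$$
so that $\|x\|_{(2)}=\|x\|$. For $\beta\in[0,1]$ define the conjugate exponents
$$p_\beta=\frac2{1+\beta},\qquad q_\beta=\frac2{1-\beta}.$$
Let $\|\cdot\|_{[\beta]}$ be the operator norm from $\|\cdot\|_{(p_\beta)}$ to $\|\cdot\|_{(q_\beta)}$. It is nonincreasing in $\beta$.

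The feedback system $\boldsymbol P\#\boldsymbol C$ is
$$u_1=d_1+y_2,\quad u_2=d_2+y_1,\quad y_1=\boldsymbol Pu_1,\quad y_2=\boldsymbol Cu_2 .$$
With $\xi=(u_1,y_1)$, $\zeta=(y_2,u_2)$ and $e=(d_1,-d_2)$, the first two equations read
$$\xi-\zeta=e.\tag{1}$$
The loop is *well-posed* if $\boldsymbol F:u\mapsto d$ has a causal inverse on $\mathcal L_{2e}^{2n}$. In that case $\Phi:e\mapsto\xi$ is the parallel projection of [10]. For each integer $T\ge1$ it acts on $X_T=\mathcal L_2([0,T);\mathbb R^{2n})$.

**Definition 1.** A well-posed loop is *$(p,q)$-stable* if there is a constant $c$ such that $\|\Gamma_T\Delta\xi\|_{(q)}\le c\|\Gamma_T\Delta e\|_{(p)}$ for all pairs of trajectories and all integers $T$.

For $p\le q$ this is equivalent to the same property of $d\mapsto u$. Thus $(2,2)$-stability is feedback stability as defined in [1], and we call it simply stability. If $q<\infty$, the effect of a disturbance of finite duration dies out, in the sense that $\|E_k\Delta\xi\|\to0$.

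**Definition 2.** A well-posed loop is *uniformly well-posed* if $\Phi$ is Lipschitz on each $X_T$ and there is a constant $\mu$ such that, for every $k$,
$$\|E_k\Delta\xi\|\le\mu\|E_k\Delta e\|\quad\text{whenever }\Gamma_k\Delta e=0.$$

We call $\mu$ a *one-cell gain*. The Lipschitz constants on $X_T$ may grow arbitrarily fast, so Definition 2 allows exponential instability. By the usual contraction argument [11], it holds if $\boldsymbol P$ and $\boldsymbol C$ are Lipschitz on finite horizons and their one-cell gains have product less than one.

A *wedge* is a closed convex cone in $\mathbb C$ with vertex $0$ and opening less than $\pi$. Inner products are linear in the first argument. The letter $c$ denotes positive constants that may change from line to line. Besides the Riesz–Thorin theorem for Hilbert-valued sequences, we use four published results.

- **(F1)** A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure [12].
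- **(F2)** The joint range of two real quadratic forms on the unit sphere of a real inner product space of dimension at least three is convex [13].
- **(F3)** If $f$ is analytic near the numerical range $W(B)$ of a matrix $B$, then $\|f(B)\|\le(1+\sqrt2)\sup_{W(B)}|f|$ [14].
- **(F4)** If a bounded operator $G$ has numerical range in $\{|\arg z|\le\alpha\}$ with $\alpha<\pi/2$, then
$$\|Gx\|^2\le(1+\tan\alpha)^2\,\|G\|\operatorname{Re}\langle Gx,x\rangle .$$
This is the Cauchy–Schwarz inequality for sectorial forms [15, Ch. VI], applied to $x$ and $Gx$.

By (F1) and Fubini's theorem, every segment has arbitrarily small translates on which the map is differentiable almost everywhere. Integration along these translates gives the *mean value principle*: a bound on all existing Gâteaux derivatives of a Lipschitz map on $X_T$, between two of the norms $\|\cdot\|_{(p)}$, also bounds its increments.

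## III. Scaled Relative Graphs and Their Contacts

### A. SRGs on the Sphere

For a nonzero pair $\xi=(u,y)$ of vectors in a real Hilbert space, put
$$z(\xi)=\frac{\|y\|}{\|u\|}e^{j\theta},$$
where $\theta\in[0,\pi]$ is the angle between $u$ and $y$. Set $z=0$ if $y=0$, and $z=\infty$ if $u=0$. We regard $\infty$ as a real point.

The hard SRG, $\mathrm{SRG}_e(\boldsymbol P)$, consists of the points $z(\Gamma_t\Delta u,\Gamma_t\Delta y)$, $t>0$, and their conjugates. The inverse hard SRG, $\mathrm{SRG}^\dagger_e$, exchanges $u$ and $y$. Soft SRGs use untruncated $\mathcal L_2$ trajectories. These are the definitions of [1], except that we keep the values $0$ and $\infty$.

A *region* is a closed subset of $\bar{\mathbb C}$ that is symmetric under conjugation. Throughout, $K$ and $L$ are regions, and the graphical hypothesis is
$$\mathrm{SRG}_e(\boldsymbol P)\subset K,\qquad \mathrm{SRG}_e^\dagger(\boldsymbol C)\subset L.\tag{2}$$
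We use the chordal metric $\chi(z,z')=|z-z'|/\sqrt{(1+|z|^2)(1+|z'|^2)}$, which is at most $1$.

**Lemma 1.** For nonzero pairs $\xi$ and $\xi'$, we have $\chi(z(\xi),z(\xi'))\,\|\xi\|\le\|\xi-\xi'\|$.

*Proof.* Put $a=\|u\|\|u'\|$ and $b=\|y\|\|y'\|$. The identity $|z-z'|^2+|1+z\bar z'|^2=(1+|z|^2)(1+|z'|^2)$ gives
$$\|\xi\|\|\xi'\|\sqrt{1-\chi^2}=|a+be^{j(\theta-\theta')}|.$$
We claim that $\langle\xi,\xi'\rangle$ is at most this number. This is clear if $ab=0$. Otherwise let $\varphi$ be the angle between $u$ and $u'$, and $\psi$ the angle between $y$ and $y'$. The triangle inequality for angles gives $\varphi+\psi\ge|\theta-\theta'|$. Choose $\varphi'\in[0,\varphi]$ and $\psi'\in[0,\psi]$ with sum $|\theta-\theta'|$. Then
$$\langle\xi,\xi'\rangle\le a\cos\varphi'+b\cos\psi'\le|ae^{-j\varphi'}+be^{j\psi'}|,$$
which proves the claim. Hence
$$\|\xi-\xi'\|^2\ge\|\xi\|^2+\|\xi'\|^2-2\sqrt{1-\chi^2}\,\|\xi\|\|\xi'\|\ge\chi^2\|\xi\|^2.\qquad\blacksquare$$

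### B. Three Kinds of Contact

**Definition 3.** The regions $K$ and $L$ have *contact order* $\beta\in[0,1]$ if every $z_0\in K\cap L$ is of one of the following kinds.

**(a) Inaccessible contact** (allowed for every $\beta$). The point $z_0$ is real. Neither region contains a nondegenerate arc, ending at $z_0$, of a vertical line or of a circle centred on the real axis.

**(b) Corner contact** (allowed for $0<\beta<1$). The point $z_0$ is nonreal. There are wedges $\Sigma_K,\Sigma_L$ of opening at most $\pi\beta$, with $\Sigma_K\cap\Sigma_L=\{0\}$, such that
$$\operatorname{dist}(z-z_0,\Sigma_K)=O(|z-z_0|^2)\quad\text{for }z\in K\text{ near }z_0,$$
and likewise for $L$.

**(c) Contact along a curve** (allowed for $\beta=1$). Near $z_0$ the regions lie on opposite closed sides of a curve. If $z_0$ is nonreal, the curve is any rotated Lipschitz graph. If $z_0$ is real, it is $\operatorname{Re}z=g(\operatorname{Im}z)$ with $g$ even and $C^2$. At $\infty$ we use the coordinate $-1/z$.

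Disjoint regions have order $0$. So do two sectors of opening less than $\pi$ about the positive and negative real axes. Regions bounded by $C^2$ arcs satisfy (b) at nonreal corners with angles at most $\pi\beta$ and no common tangent ray. Closures of disjoint open sets with $C^2$ boundaries have order $1$, even when they share whole arcs.

### C. The Disc Model

We use the Beltrami–Klein map, as Pates [16] did to describe SRGs of linear operators:
$$\kappa(z)=\frac{1-|z|^2+2j\operatorname{Re}z}{1+|z|^2},\qquad \kappa(\xi):=\kappa(z(\xi))=\frac{\|u\|^2-\|y\|^2+2j\langle u,y\rangle}{\|\xi\|^2}.$$
It is a homeomorphism from the closed upper half of $\bar{\mathbb C}$ onto the closed unit disc. Real points go to the unit circle, and the lines and circles in (a) go to chords. Since $\kappa$ is an orthogonal projection of the Riemann sphere, $|\kappa(z)-\kappa(z')|\le2\chi(z,z')$.

For a $2\times2$ matrix $Q$, write $Q[\xi]=\langle Q\xi,\xi\rangle$. The real affine functions of $\kappa(\xi)$ are exactly the quotients $Q[\xi]/\|\xi\|^2$ with $Q$ real symmetric. If $Q$ has rank one, this function has a strict constant sign on the open disc. For a subspace $M$ of pairs, write $\kappa(M)$ for $\kappa(M\setminus\{0\})$. By (F2), this set is convex if $\dim M\ge3$.

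**Lemma 2.** Let $z_0$ be a contact of kind (c), and let $w=\kappa(z_0)$. There are an open disc $U$ about $w$ and a nonempty open convex cone $V$ such that
$$\big((\kappa(K)\cap U)+V\big)\cap\kappa(L)\cap U=\emptyset.\tag{3}$$
If $|w|=1$, then $V$ contains a vector tangent to the unit circle at $w$.

*Proof.* There are local coordinates $(X,Y)$ in which $K\subset\{X\ge f(Y)\}$ and $L\subset\{X\le f(Y)\}$, where $f$ has some Lipschitz constant $\lambda$. For nonreal $z_0$ this is the hypothesis. For finite real $z_0$, take $X=\pm\operatorname{Re}z$ and $Y=(\operatorname{Im}z)^2$, and note that $g(\sqrt Y)$ is Lipschitz. The point $\infty$ reduces to $0$ because $\kappa(-1/z)=-\kappa(z)$.

No vector from a point of $K$ to a point of $L$ in this chart lies in the cone $\{X>\lambda|Y|\}$. In these coordinates $\kappa$ extends to a smooth local diffeomorphism. Hence (3) holds for small $U$ and a narrow cone about the image of the vector $(1,0)$. For real $z_0$ that image is tangent to the circle. $\blacksquare$

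## IV. SRG Separation at Zero Margin

### A. Positive Margin with Two Inputs

**Proposition 1.** Suppose (2) holds and $m=\chi(K,L)>0$. Then any two trajectories of the loop satisfy
$$\|\Gamma_t\Delta u\|\le\frac{\sqrt2}{m}\|\Gamma_t\Delta d\|\quad\text{for all }t>0.$$
In particular, the loop is stable if it is well-posed.

*Proof.* By (1) and Lemma 1, both $\Gamma_t\Delta\xi$ and $\Gamma_t\Delta\zeta$ have norm at most $\|\Gamma_t\Delta e\|/m$. If one of them vanishes, the same bound follows from $m\le1$. The first contains $\Delta u_1$ and the second contains $\Delta u_2$. $\blacksquare$

### B. The Main Theorem

**Theorem 1 (Touching SRGs).** Suppose (2) holds, where $K$ and $L$ have contact order $\beta\in[0,1]$. Then a well-posed loop $\boldsymbol P\#\boldsymbol C$ is $(p_\beta,q_\beta)$-stable if and only if it is uniformly well-posed. In that case the gain is bounded in terms of $K$, $L$, $\beta$ and $\mu$ alone, and the incremental $\mathcal L_2$ gain on $[0,T]$ is $O(T^\beta)$.

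No circle need separate $K$ from $L$. The proof instead finds a separating circle for each linearization of the closed loop. We first record two tools.

Let $\Pi$ be a bounded causal linear operator on $X_T$, and let $Q$ be a constant Hermitian $2\times2$ matrix. The operator $R=Q\Pi+\Pi^*Q-Q$ satisfies
$$\langle Re,e\rangle=Q[\Pi e]-Q[e-\Pi e],\qquad E_kRE_l=QE_k\Pi E_l\quad(k>l).\tag{4}$$
The second identity uses causality. The other tool is proved in the Appendix.

**Lemma 3.** Let $0<\beta<1$. Let $\Pi$ be a bounded causal linear operator on $X_T$ with $\|E_k\Pi E_k\|\le\mu$ for all $k$. Suppose that
$$\kappa(\operatorname{ran}\Pi)\subset\Sigma_1,\qquad\kappa(\operatorname{ran}(I-\Pi))\subset\Sigma_2 ,$$
where $\Sigma_1,\Sigma_2$ are wedges of opening at most $\pi\beta$, and $\Sigma_1\cup(-\Sigma_2)$ lies in a wedge of opening $2\alpha<\pi$. Then $\|\Pi\|_{[\beta]}\le c(\alpha,\mu,\beta)$. The constant stays bounded for $\beta$ in compact subsets of $(0,1)$.

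*Proof of Theorem 1.* Necessity holds because the norms $\|\cdot\|_{(p)}$ are equivalent on $X_T$ and coincide on a single cell. The growth bound follows from $(p_\beta,q_\beta)$-stability by Hölder's inequality, since $1/p_\beta-1/q_\beta=\beta$. We prove sufficiency.

*Step 1: Linearization.* Call a bounded causal linear operator $\Pi$ on some $X_T$ *admissible* if $\|E_k\Pi E_k\|\le\mu$ for all $k$, and if $M=\operatorname{ran}\Pi$ and $N=\operatorname{ran}(I-\Pi)$ satisfy
$$\kappa(M)\subset\kappa(K),\qquad\kappa(N)\subset\kappa(L).$$
The map $\xi\mapsto\kappa(\xi)$ is continuous and invariant under real scaling, and the regions are closed. Hence, by (1) and (2), every Gâteaux derivative of $\Phi$ on $X_T$ is admissible. By the mean value principle, it suffices to bound $\|\Pi\|_{[\beta]}$ uniformly over admissible operators.

Both $M$ and $N$ have dimension at least three. Indeed, if $\dim M\le2$, then $\ker\Pi\subset N$ has finite codimension. It therefore contains $Y\times Y$ for some two-dimensional space $Y$ of signals, and so $L=\bar{\mathbb C}$. This is impossible, because $K\ne\emptyset$ and no contact in Definition 3 is interior to $L$. The argument for $N$ is the same. Thus $\kappa(M)$ and $\kappa(N)$ are nonempty and convex.

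*Step 2: A limiting configuration.* Suppose that $\Pi_i$ are admissible and $\|\Pi_i\|_{[\beta]}\to\infty$. Let $\mathcal A_i$ and $\mathcal B_i$ be the closures of $\kappa(M_i)$ and $\kappa(N_i)$. Along a subsequence they converge in the Hausdorff metric to compact convex sets $\mathcal A\subset\kappa(K)$ and $\mathcal B\subset\kappa(L)$. Lemma 1, applied to $\Pi_ie$ and $\Pi_ie-e$, gives
$$\|\Pi_i\|_{[\beta]}\le\|\Pi_i\|_{[0]}\le\frac{2}{\operatorname{dist}(\mathcal A_i,\mathcal B_i)}.\tag{5}$$
So there is a point $w\in\mathcal A\cap\mathcal B$.

We claim that
$$\mathcal A=\mathcal B=\{w\}\ \text{ with }\ |w|=1\quad\text{is impossible.}\tag{6}$$
Otherwise there are a real unit row vector $r$ and numbers $\epsilon_i\to0$ such that $\|r\xi\|\le\epsilon_i\|\xi\|$ on $M_i\cup N_i$. Take $e=r^\top h$, with $h\ne0$ supported in the last cell. By causality $\|\Pi_ie\|\le\mu\|e\|$. Therefore $\|e\|=\|re\|\le\epsilon_i(2\mu+1)\|e\|$, which fails for large $i$.

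At a contact of kind (a), neither $\kappa(K)$ nor $\kappa(L)$ contains a segment ending at the contact. By convexity and (6), $w$ is not of that kind. This finishes the proof for $\beta=0$.

*Step 3: The case $0<\beta<1$.* Now $w=\kappa(z_0)$ for a corner $z_0=x_0+jy_0$ with $y_0>0$. Replace every pair $(u,y)$ by $(u,(y-x_0u)/y_0)$. This acts on SRGs by $z\mapsto(z-x_0)/y_0$, preserves causality, and changes norms and $\mu$ by fixed factors. So we may assume $z_0=j$ and $w=0$.

Since $\kappa(j+z)=jz+O(|z|^2)$, there are wedges $\Sigma_1,\Sigma_2$ of opening at most $\pi\beta$, meeting only at $0$, with the following property. Every nonzero $v\in\kappa(K)$ makes an angle at most $c|v|$ with $\Sigma_1$, and likewise for $\kappa(L)$ and $\Sigma_2$. The cone $\Sigma_1-\Sigma_2$ is closed and contains no line, so it is a wedge.

Put
$$\delta_i=\max\{\operatorname{dist}(0,\mathcal A_i),\operatorname{dist}(0,\mathcal B_i)\},$$
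so that $\delta_i\to0$. We show that every nonzero $v\in\mathcal A_i$ makes an angle at most $c\sqrt{\delta_i}$ with $\Sigma_1$.

- If $|v|\le\sqrt{\delta_i}$, this is immediate.
- If $\delta_i=0$, then $tv\in\mathcal A_i$ for $0<t\le1$, and we let $t\to0$.
- Otherwise take $a\in\mathcal A_i$ with $|a|\le\delta_i$, and put $t=\sqrt{\delta_i}/|v|$. The point $(1-t)a+tv\in\mathcal A_i$ has modulus at most $2\sqrt{\delta_i}$, and its direction differs from that of $v$ by $O(\sqrt{\delta_i})$.

The same holds for $\mathcal B_i$ and $\Sigma_2$. For large $i$, Lemma 3 applies to the widened wedges with a fixed $\alpha$. It gives
$$\|\Pi_i\|_{[\beta_i]}\le c,\qquad \beta_i=\beta+c\sqrt{\delta_i}.$$
If $\delta_i=0$, this is the required bound. Suppose $\delta_i>0$. The widened wedges stay a fixed angle apart, so $|a-b|\ge c\max(|a|,|b|)\ge c\delta_i$ for $a\in\mathcal A_i$ and $b\in\mathcal B_i$. By (5), $\|\Pi_i\|_{[0]}\le c/\delta_i$. The Riesz–Thorin theorem, with $\theta_i=1-\beta/\beta_i=O(\sqrt{\delta_i})$, now gives
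$$\|\Pi_i\|_{[\beta]}\le c^{1-\theta_i}(c/\delta_i)^{\theta_i}.$$
The right side is bounded, which is a contradiction.

*Step 4: The case $\beta=1$.* For large $i$ we construct real symmetric matrices $Q_i$, with $\|Q_i\|=1$, such that $Q_i[\cdot]\ge0$ on $M_i$ and $Q_i[\cdot]\le0$ on $N_i$. We also show that $Q_i^{-1}$ is bounded along a subsequence.

First suppose that both $\mathcal A$ and $\mathcal B$ meet the open unit disc. We check that $0$ is not interior to $\mathcal B_i-\mathcal A_i$. This is clear if the two sets are disjoint. Otherwise take a common point $w_i$. For large $i$ it is of kind (c), because kind (a) would force both sets to equal $\{w_i\}$. Take $U$ and $V$ from Lemma 2 at $w_i$. If $b-a\in V$ for some $a\in\mathcal A_i$ and $b\in\mathcal B_i$, then contracting both points towards $w_i$ by a common factor contradicts (3). So $\mathcal B_i-\mathcal A_i$ misses $V$, and $0$ is not an interior point.

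It follows that some nonconstant affine function is nonnegative on $\mathcal A_i$ and nonpositive on $\mathcal B_i$. Let $Q_i$ be its normalized matrix. The affine function of any limit $Q$ of the $Q_i$ is nonnegative somewhere in the open disc and nonpositive somewhere in the open disc. Hence $Q$ does not have rank one, and it is invertible.

In the remaining case one of the limit sets lies on the unit circle, and so equals $\{w\}$. Say $\mathcal A=\{w\}$; the other case is symmetric, with $-V$ in place of $V$. By (6), $\mathcal B$ meets the open disc. Take $U$ and $V$ at $w$. Since $V$ is open and contains a tangent vector, there is $v\in V$ with $w+v\in U$ and $|w+v|<1$. Put
$$\mathcal A_i'=\operatorname{conv}(\mathcal A_i\cup\{w+v\}).$$
For large $i$ we have $\mathcal A_i\subset U$ and $w+v-\mathcal A_i\subset V$. For all small $\epsilon>0$, the set $\mathcal A_i'+\epsilon v$ then lies in $(\mathcal A_i+V)\cap U$, so it misses $\mathcal B_i$. Thus $\mathcal A_i'$ and $\mathcal B_i$ can be separated as before. Every limit $Q$ is again invertible, because $\mathcal A_i'$ contains the fixed interior point $w+v$.

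By (4), the operator $R_i$ formed from $Q_i$ and $\Pi_i$ is positive semidefinite. Its diagonal blocks have norm at most $2\mu+1$. By the Cauchy–Schwarz inequality, so do all its blocks. Hence
$$\|E_k\Pi_iE_l\|\le(2\mu+1)\|Q_i^{-1}\|\qquad(k>l).$$
Since $\|\Pi_i\|_{[1]}=\max_{k,l}\|E_k\Pi_iE_l\|$, this is a contradiction. $\blacksquare$

### C. Recovering $\mathcal L_2$ Stability

A system $\boldsymbol P$ has *memory of order* $\gamma\ge0$ if there are numbers $h_l\ge0$ such that, for all pairs of inputs and all $k$,
$$\|E_k\Delta(\boldsymbol Pu)\|\le\sum_{l=0}^kh_l\|E_{k-l}\Delta u\|,\qquad\sum_{l\ge0}(1+l)^\gamma h_l<\infty .$$
Such a system is stable. Stable rational systems, constant delays, static Lipschitz maps, and their sums and cascades have memory of every order.

**Theorem 2 (Stability at corners).** Suppose (2) holds with contact order $\beta\in(0,1)$, and let the loop be uniformly well-posed. Let $\boldsymbol P$ and $\boldsymbol C$ have memory of order $\beta$, with coefficients $h^P_l$ and $h^C_l$. Assume either that both systems are everywhere Gâteaux differentiable on each finite horizon, or that $h_0^Ph_0^C<1$. Then $\boldsymbol P\#\boldsymbol C$ is stable with both inputs.

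*Proof.* Let $S$ be a Gâteaux derivative of $\boldsymbol F^{-1}$ at a point $d\in X_T$. We first show that $\boldsymbol F$ has the derivative $F'=S^{-1}$ at $u=\boldsymbol F^{-1}d$. Under the first assumption, this is the chain rule for Lipschitz maps.

Under the second, weight cell $k$ by $r^k$ with $r>0$ small, and rescale one channel. In the resulting Hilbert norm $\boldsymbol I-\boldsymbol F$ is a strict contraction. Then $\boldsymbol F^{-1}$ is strongly monotone, so $S$ is coercive and hence invertible. Since $\boldsymbol F$ is Lipschitz, $\boldsymbol F(u+tSx)=d+tx+o(t)$, as required.

Theorem 1 bounds the compression of $S$ to any $\nu$ consecutive cells by $c\nu^\beta$. Let $D$ multiply cell $k$ by $e^{-k/\nu}$. Splitting time into blocks of $\nu$ cells and summing over block diagonals gives
$$\|DSD^{-1}\|\le c\sum_{i\ge0}e^{1-i}\big((i+1)\nu\big)^\beta\le c_1\nu^\beta .$$
On the other hand,
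$$\|F'-DF'D^{-1}\|\le\sum_l(h_l^P+h_l^C)(1-e^{-l/\nu})=o(\nu^{-\beta}).$$
The last step is dominated convergence, because $\nu^\beta(1-e^{-l/\nu})$ is at most $l^\beta$ and tends to zero as $\nu\to\infty$.

Fix $\nu$ so large that this difference is at most $1/(2c_1\nu^\beta)$. Then $\|S\|\le2c_1\nu^\beta$, independently of $T$ and $d$. The mean value principle completes the proof. $\blacksquare$

### D. Optimality

**Theorem 3 (Sharpness).** Let $0<\beta\le1$ and $z_0\in K\cap L$, with $z_0\ne0,\infty$. Assume one of the following.

- The point $z_0$ is nonreal. For each $\gamma\in(0,\beta)$, one of the regions contains the part near $z_0$ of $z_0+\Sigma$, for some wedge $\Sigma$ of opening $\pi\gamma$.
- The point $z_0$ is real and $\beta=1$. One of the regions contains a closed disc centred on the real axis with $z_0$ on its boundary.

Then each of the following occurs for some uniformly well-posed loop of stable linear systems, with $n=2$, that satisfies (2).

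1. Given $p,q\in[1,\infty]$ with $p>p_\beta$ or $q<q_\beta$, the loop is not $(p,q)$-stable.
2. Given $0<\gamma<\beta$, both systems are time-invariant with memory of order $\gamma$, and the gain on $[0,T]$ is at least $cT^\gamma$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. By symmetry, assume $\operatorname{Im}z_0\ge0$. Fix $\sigma<\beta$ close to $\beta$, and $\alpha$ with $\pi\sigma/2<\alpha<\pi\beta/2$. Let $\omega$ be the unit bisector of an available wedge of opening greater than $2\alpha$. In the real case, let $\omega=\pm1$ point towards the centre of the disc.

*Step 1: Placing an operator at the contact.* Let $A$ be bounded, causal and complex-linear, with $E_kAE_k=E_k$ and with numerical range in $\{|\arg z|\le\alpha\}$. Put $G=z_0I+\epsilon\omega A$.

For a unit vector $x=\Gamma_tx$, put $w=\epsilon\omega\langle Ax,x\rangle$. By (F4), applied to $\Gamma_tA\Gamma_t$, we have $\epsilon^2\|\Gamma_tAx\|^2\le c\epsilon\operatorname{Re}(\bar\omega w)$. The point $z=z(x,\Gamma_tGx)$ therefore satisfies
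$$\operatorname{Re}z=\operatorname{Re}(z_0+w),\qquad0\le(\operatorname{Im}z)^2-(\operatorname{Im}(z_0+w))^2\le c\epsilon|w|.$$
For nonreal $z_0$ this gives $z=z_0+w+O(\epsilon|w|)$. For real $z_0$ we have
$$|z-z_0|^2=\epsilon^2\|\Gamma_tAx\|^2\le c\epsilon\operatorname{Re}(\omega(z-z_0)).$$
In both cases $\mathrm{SRG}_e(G)$ lies in the given region when $\epsilon$ is small.

If that region is $K$, take $\boldsymbol P=G$ and $\boldsymbol C=z_0^{-1}I$. If it is $L$, take $\boldsymbol P=z_0I$ and $\boldsymbol C=G^{-1}$, which is causal and stable by the Neumann series. Then (2) holds. Solving the loop amounts to inverting $A$ cell by cell, so the loop is uniformly well-posed. One of the maps $d_i\mapsto u_1$ is a nonzero multiple of $A^{-1}$.

*Step 2: Proof of 2.* Let $Z$ be the unit delay, and define $\Lambda^s=(I-Z)^s$ by the binomial series. For $s>0$ the coefficients of $\Lambda^s$ are $O(l^{-1-s})$. Those of $\Lambda^{-s}$ are positive and comparable to $(1+l)^{s-1}$. By Parseval's identity, the numerical range of $\Lambda^\sigma$ lies in $\{|\arg z|\le\pi\sigma/2\}$, and
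$$\|(\Lambda^{\sigma/2})^*x\|^2\le c\operatorname{Re}\langle\Lambda^\sigma x,x\rangle.\tag{7}$$

Take $A=\Lambda^\sigma$ with $\sigma>\gamma$. Then $G$ has memory of order $\gamma$. So does $G^{-1}$ for small $\epsilon$, because the weight $(1+l)^\gamma$ is submultiplicative. A constant input shows that $A^{-1}$ has gain at least $cT^\sigma$ on $[0,T]$.

*Step 3: Proof of 1.* Let $\Lambda_\nu^s$ be the matrix of $\Lambda^s$ on $\nu$ cells, and put $v=\nu^{-1/2}(1,\dots,1)^\top$. On $\nu+1$ cells define
$$A_\nu=\begin{bmatrix}1&0\\ \delta\Lambda_\nu^{\sigma/2}v&\Lambda_\nu^\sigma\end{bmatrix}.$$
By (7), the cross term of its quadratic form at $(h,x)$ is at most $c\delta(\|h\|^2+\operatorname{Re}\langle\Lambda^\sigma_\nu x,x\rangle)$ in modulus. So, for one small $\delta>0$ and all $\nu$, its numerical range lies in $\{|\arg z|\le\alpha\}$.

The first column of $A_\nu^{-1}$ contains $-\delta\Lambda_\nu^{-\sigma/2}v$, whose $k$th entry has size comparable to $\nu^{-1/2}k^{\sigma/2}$. Its $\ell_q$ norm is at least $c\nu^{1/q-(1-\sigma)/2}$, which is unbounded if $q<q_\sigma$.

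Now transpose $A_\nu$ and reverse the order of the cells. The result is causal and obeys the same numerical range bound. The last row of its inverse has unbounded norm as a functional on $\ell_p$ if $p>p_\sigma$.

Let $A$ be the direct sum of all these matrices, placed on consecutive time intervals. For $\sigma$ close enough to $\beta$, statement 1 follows. $\blacksquare$

Consider regions bounded by $C^2$ arcs that meet only at nonreal corners without a common tangent ray, and let the largest angle be $\pi\beta\in(0,\pi)$. For such regions, Theorems 1 and 3 give a complete answer:

> All uniformly well-posed loops satisfying (2) are $(p,q)$-stable if and only if $p\le2/(1+\beta)$ and $q\ge2/(1-\beta)$.

Two further examples mark the limits of Definition 3.

First, the regions cannot overlap. If a contact $z_0\ne0,\infty$ is interior to one of them, then $\mathrm{SRG}_e(G)$ lies in that region for every bounded causal $A$ and small $\epsilon$. The choice $A=I-2Z$ gives exponential growth.

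Second, a Lipschitz curve does not suffice at a real contact. Take $\boldsymbol C=I$ and $\boldsymbol P=I+\Lambda^\sigma$ with $1<\sigma<2$. For every $a>0$, the causal inverse of $\Lambda^\sigma+a$ has gain at most $1/(a\sin(\pi\sigma/2))$. Hence $\mathrm{SRG}_e(\boldsymbol P)$ lies in $\{|\arg(z-1)|\le\pi\sigma/2\}$, while $\mathrm{SRG}_e^\dagger(\boldsymbol C)=\{1\}$. Yet the response to a pulse grows like $k^{\sigma-1}$.

### E. Soft SRGs, Passivity and Small Gain

For a stable causal system, a soft SRG bound by a real-centred disc or a vertical half-plane is also a hard bound. This is the classical equivalence for gain and positivity [17]. Suppose, then, that $\boldsymbol P$ and $\boldsymbol C$ are stable, and that $K$ and $1/L$ are intersections of such sets. Theorems 1 and 2 then hold with soft SRGs in (2), and no homotopy is needed.

**Corollary 1.** Let $\boldsymbol P$ and $-\boldsymbol C$ be incrementally positive with incremental gains at most one, and let the loop be uniformly well-posed. Then the loop is $(4/3,4)$-stable. It is stable if, in addition, both systems have memory of order $1/2$ and satisfy one of the two regularity assumptions of Theorem 2. None of the numbers $4/3$, $4$ and $1/2$ can be improved.

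*Proof.* Take
$$K=\{\operatorname{Re}z\ge0,\ |z|\le1\},\qquad L=\{\operatorname{Re}z\le0,\ |z|\ge1\}\cup\{\infty\}.$$
They meet only at $\pm j$, in opposite right angles. Apply Theorems 1–3 with $\beta=1/2$. $\blacksquare$

As an example, take $P(s)=\sqrt{s^2+1}-s$, which arises from a semi-infinite lossless ladder. It is passive with gain one. Its impulse response is $J_1(t)/t$, where $J_k$ denotes the Bessel function, so its one-cell gain is at most $1/2$. Hence every nonlinear $\boldsymbol C$ with the gain and positivity properties in the corollary gives a uniformly well-posed, $(4/3,4)$-stable loop.

Stability in $\mathcal L_2$ can fail here. For $\boldsymbol C=-\boldsymbol P$, the map $d_1\mapsto y_1$ is $1/(2\sqrt{s^2+1})$. The system $\boldsymbol P$ has memory of every order below $1/2$, so it just misses Theorem 2.

### F. Relations with Existing Results

Proposition 1 contains [1, Th. 1]. Under the hypotheses of that theorem, let $K$ be the closure of the hard SRG of $\boldsymbol P$ as defined in [1]. Let $L$ be the closure of the inverse hard SRG of $\boldsymbol C$, together with $\infty$. Since $K$ is bounded, these regions are disjoint.

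It remains to check (2) for the extra values that we keep. Causality excludes $\infty$ from $\mathrm{SRG}_e(\boldsymbol P)$ and $0$ from $\mathrm{SRG}_e^\dagger(\boldsymbol C)$. For the value $0$ in $\mathrm{SRG}_e(\boldsymbol P)$, fix $v\in\mathcal L_2$ and consider
$$(u,t)\longmapsto\frac{\|\Gamma_t(\boldsymbol Pu-\boldsymbol Pv)\|}{\|\Gamma_t(u-v)\|}.$$
This function is continuous on the connected subset of $\mathcal L_2\times(0,\infty)$ where it is defined. It is not identically zero, because [1] assumes $\boldsymbol P\ne0$. If it vanishes somewhere, it therefore takes arbitrarily small positive values, and $0\in K$.

Thus Proposition 1 removes the restrictions that $d_2=0$ and that $\boldsymbol P$ be stable, and Theorems 1 and 2 allow the margin to vanish. For $\beta>0$ the conclusion of Theorem 1 is weaker than $\mathcal L_2$ stability, and Theorem 3 shows that this loss is unavoidable. The homotopy theorems [1, Th. 2] and [9] use general soft SRGs and are not contained in our results.

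Several ideas in the proofs are borrowed. Bounding incremental gains through linearizations is classical [11]. The convexity of linear SRGs in the disc model is due to Pates [16]. With one fixed separating circle, the end of Step 4 is an input–output form of the familiar passivity argument [3]. In Lemma 4 below, the relation between angle and exponent is the one in the Keldysh–Lidskii theorem [18, Ch. V]. The last step of the Appendix is the Christ–Kiselev argument [19]. To our knowledge, the zero-margin theorems and their exact exponents are new.

## V. Conclusion and Future Work

Hard SRG separation extends to two inputs, two unbounded systems, and regions that touch as in Definition 3. For uniformly well-posed loops, the contact angle fixes the exponents of a gain bound that is uniform in time. At corners it also fixes the order of memory that restores $\mathcal L_2$ stability for the regular systems of Theorem 2.

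We have not determined the best exponents for corners that share a tangent ray. A zero-margin theorem for general nonconvex soft SRGs also remains open.

## Appendix

Here spaces are complexified, and causality is needed only at integer times. The following inequality of Sobolev type is the source of the exponents.

**Lemma 4.** Let $0<\beta<1$. Let $A$ be a bounded causal linear operator on a finite horizon, with numerical range in a wedge of opening at most $\pi\beta$. With $x_k=E_kx$,
$$\Big(\sum_k|\langle Ax_k,x_k\rangle|^{1/(1-\beta)}\Big)^{1-\beta}\le10\Big(1+\tan\frac{\pi\beta}2\Big)^2|\langle Ax,x\rangle|.$$

*Proof.* Let $\Omega=\{\lambda\ne0:|\arg\lambda|<\pi\beta/2\}$. We first show that $\|B\|\le10$ for every matrix $B$ with $W(B)\subset\Omega$ whose eigenvalues satisfy $\sum_k|\lambda_k|^{1/\beta}=1$.

Put $s_k=\lambda_k^{1/\beta}$, which lies in the right half-plane, and define
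$$b(s)=\prod_k\frac{s-s_k}{s+\bar s_k},\qquad f(\lambda)=\lambda\big(1-b(\lambda^{1/\beta})\big).$$
For $\operatorname{Re}s>0$, each factor of $b$ has modulus at most one. Hence $|1-b(s)|\le2$, and for $|s|\ge2$,
$$|1-b(s)|\le\sum_k\frac{2|s_k|}{|s+\bar s_k|}\le\frac4{|s|}.$$
It follows that $|f|\le4$ on $\Omega$. The function $f(\lambda)-\lambda$ vanishes at every eigenvalue to at least its multiplicity, so $f(B)=B$. By (F3), $\|B\|\le4(1+\sqrt2)<10$.

Now rotate $A$ so that its wedge is centred on the positive real axis, and add $\epsilon I$. We let $\epsilon\to0$ at the end. Discard the indices with $x_k=0$. The scalar matrix $a$ with entries $a_{kl}=\langle Ax_l,x_k\rangle$ is lower triangular, and $W(a)\subset\Omega$.

Take weights $w_k>0$ with $\sum_k w_k^{1/\beta}=1$, and put
$$D=\operatorname{diag}\big(\sqrt{w_k|a_{kk}|}\big),\qquad B=Da^{-1}D.$$
Then $W(B)\subset\Omega$, and the eigenvalues of $B$ have moduli $w_k$. Thus $\|B\|\le10$.

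Let $\mathbf 1$ be the vector of ones, and let $y=D^{-1}a\mathbf 1$. Then $By=D\mathbf 1$ and $\langle By,y\rangle=\overline{\langle Ax,x\rangle}$. By (F4),
$$\sum_kw_k|a_{kk}|\le10\big(1+\tan(\pi\beta/2)\big)^2|\langle Ax,x\rangle|.$$
Taking the supremum over the weights proves the lemma. $\blacksquare$

*Proof of Lemma 3.* Put $p=p_\beta$, $q=q_\beta$, $M=\operatorname{ran}\Pi$ and $N=\operatorname{ran}(I-\Pi)$.

*Step 1: Coordinates.* Replace $(u,y)$ by $(a,b)=(u-jy,\,u+jy)$. This is a multiple of a unitary change of coordinates, and
$$\langle b,a\rangle=\|u\|^2-\|y\|^2+2j\operatorname{Re}\langle u,y\rangle .$$
The value of this expression at a complex pair is the sum of its values at the real and imaginary parts. So it lies in $\Sigma_1$ on $M$ and in $\Sigma_2$ on $N$. After multiplying $b$ by a unimodular constant, we may assume that $\Sigma_1$ and $-\Sigma_2$ lie in $\{|\arg z|\le\alpha\}$.

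The nondegenerate form $Q[(a,b)]=\operatorname{Re}\langle b,a\rangle$ is then nonnegative on $M$ and nonpositive on $N$. Thus $R\ge0$ in (4). A vector in $M\cap N$ is null for $Q$. By the Cauchy–Schwarz inequality on each subspace, it is $Q$-orthogonal to $M+N$, which is the whole space, so it vanishes. Since $\Pi(I-\Pi)$ has range in $M\cap N$, the operator $\Pi$ is a projection. In particular, $M$ and $N$ are closed.

*Step 2: Approximation by graphs.* On $M$ we have $\|a+b\|^2\ge\|a\|^2+\|b\|^2$. So $(a,b)\mapsto a+b$ is injective on $M$ with closed range. It is also onto. Indeed, if $h$ is orthogonal to the range, then $v=(h,h)$ is $Q$-orthogonal to $M$, and
$$0\ge Q[v-\Pi v]=\|h\|^2+Q[\Pi v]\ge\|h\|^2 .$$
Hence $M$ consists of the pairs $(Gh,(I-G)h)$ for a bounded operator $G$.

This operator is causal. To see this, take $\xi\in M$ and $e=\Gamma_k\xi$. Then $\Gamma_k\Pi e=e$, so $Q[e]=\langle Re,e\rangle\ge0$. Thus $\Gamma_k(a+b)=0$ forces $\Gamma_ka=0$.

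For $\operatorname{Re}\lambda>0$, we have $\|b+\lambda a\|\ge(\operatorname{Re}\lambda)\|a\|$ on $M$. The operator $I+(\lambda-1)G$, which sends $a+b$ to $b+\lambda a$, is therefore bounded below, locally uniformly in $\lambda$. It equals $I$ at $\lambda=1$. Continuation by Neumann series shows that it has a bounded causal inverse for every such $\lambda$.

Let $\omega$ be the unit bisector of $\Sigma_1$. Taking $\lambda=\omega/\epsilon$ shows that
$$M_\epsilon=\{(a+\epsilon\bar\omega b,\ b+\epsilon\omega a):(a,b)\in M\}$$
is the graph of a bounded causal operator $A$. Moreover,
$$\langle b+\epsilon\omega a,\,a+\epsilon\bar\omega b\rangle=\langle b,a\rangle+\epsilon\omega(\|a\|^2+\|b\|^2)+\epsilon^2\omega^2\overline{\langle b,a\rangle}.$$
All three terms lie in $\Sigma_1$. So $A$ has numerical range in $\Sigma_1$, and its real part is coercive.

Apply the same construction to $N$, after changing the sign of $b$. It gives a subspace $N_\epsilon$ that is the graph of $-B$, where $B$ is bounded and causal, has numerical range in $-\Sigma_2$, and has coercive real part.

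Let $\Pi_\epsilon$ be the projection onto $M_\epsilon$ along $N_\epsilon$. We have $M_\epsilon=W_\epsilon M$ and $N_\epsilon=W'_\epsilon N$ for constant matrices tending to $I$. Hence
$$\Pi_\epsilon=U_\epsilon\Pi U_\epsilon^{-1},\qquad U_\epsilon=W_\epsilon\Pi+W'_\epsilon(I-\Pi)\to I.$$
So $\Pi_\epsilon\to\Pi$ in norm. For small $\epsilon$, it is causal and its diagonal blocks have norm at most $\mu+1$. The operator $R_\epsilon$ formed from $Q$ and $\Pi_\epsilon$ is positive semidefinite.

*Step 3: A bound on $R$.* In this step, constants depend only on $\alpha$, $\mu$ and $\beta$. Put $F=A+B$. A causal operator with coercive real part has a causal inverse, by the Neumann series. For $e=(0,f)$, we have
$$\Pi_\epsilon e=(x,Ax),\qquad e-\Pi_\epsilon e=(-x,Bx),\qquad x=F^{-1}f .$$
Therefore $\langle R_\epsilon e,e\rangle=\operatorname{Re}\langle Fx,x\rangle$.

The inverse of the $k$th diagonal block of $F$ is $E_kF^{-1}E_k$, which has norm at most $\mu+1$. Applying (F4) to this inverse gives $\|x_k\|^2\le c|\langle Fx_k,x_k\rangle|$. Now apply Lemma 4 to $A$ and to $B$ separately. Since $q/2=1/(1-\beta)$, we obtain
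$$\|x\|_{(q)}^2\le c\big(|\langle Ax,x\rangle|+|\langle Bx,x\rangle|\big)\le\frac c{\cos\alpha}\operatorname{Re}\langle Fx,x\rangle .$$
Also $\operatorname{Re}\langle Fx,x\rangle\le\|f\|_{(p)}\|x\|_{(q)}$. Together these give
$$\langle R_\epsilon e,e\rangle\le c\|e\|_{(p)}^2.\tag{8}$$

For $e=(f,0)$, we have
$$\Pi_\epsilon e=(A^{-1}x,x),\qquad e-\Pi_\epsilon e=(B^{-1}x,-x),\qquad x=(A^{-1}+B^{-1})^{-1}f.$$
The operators $A^{-1}$ and $B^{-1}$ are causal, with numerical ranges in the conjugate wedges. So the same argument gives (8) for these $e$.

Since $R_\epsilon\ge0$, inequality (8) extends to all $e$. Letting $\epsilon\to0$ and using the Cauchy–Schwarz inequality for $R$, we get $\|R\|_{[\beta]}\le c$.

*Step 4: From $R$ to $\Pi$.* Let $R_-=\sum_{k>l}E_kRE_l$. Its norm is finite because the horizon is finite. Given $e$ with $\|e\|_{(p)}=1$, choose a cell $m$ such that the parts $e_{<m}$ and $e_{>m}$ each have norm at most $2^{-1/p}$. Writing $E_{<m}=\sum_{k<m}E_k$, and similarly for the other ranges,
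$$R_-e=\big(E_{<m}R_-e_{<m}+R_-e_{>m}\big)+E_{\ge m}Re_{<m}+E_{>m}RE_me .$$
The two terms in parentheses are supported on disjoint cells. Therefore
$$\|R_-\|_{[\beta]}\le2^{1/q-1/p}\|R_-\|_{[\beta]}+2\|R\|_{[\beta]},$$
and so $\|R_-\|_{[\beta]}\le2\|R\|_{[\beta]}/(1-2^{-\beta})$. By (4),
$$\Pi=\sum_kE_k\Pi E_k+Q^{-1}R_- .$$
The first term has norm at most $\mu$, and $\|Q^{-1}\|=2$. This proves the bound. All the constants stay bounded for $\beta$ in compact subsets of $(0,1)$. $\blacksquare$

## References

[1] C. Chen, S. Z. Khong, and R. Sepulchre, "Soft and hard scaled relative graphs for nonlinear feedback stability," arXiv:2504.14407, 2025.

[2] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[3] D. J. Hill and P. J. Moylan, "Stability results for nonlinear feedback systems," *Automatica*, vol. 13, 1977.

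[4] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

[5] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] T. Chaffey, A. Kharitenko, F. Forni, and R. Sepulchre, "A homotopy theorem for incremental stability," arXiv:2412.01580, 2024.

[7] J. P. J. Krebbekx, R. Tóth, and A. Das, "On the Nyquist criterion and the scaled relative graph for SISO systems: A generalized circle criterion," arXiv:2507.15564, 2025.

[8] E. Baron-Prada, J. P. J. Krebbekx, A. Anta, and F. Dörfler, "Scaled graph containment for feedback stability: Soft-hard equivalence and conic regions," arXiv:2604.05567, 2026.

[9] C. Chen, S. Z. Khong, and R. Sepulchre, "Scaled relative graph separation for unbounded nonlinear systems," arXiv:2611.29657, 2026.

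[10] J. C. Doyle, T. T. Georgiou, and M. C. Smith, "The parallel projection operators of a nonlinear feedback system," *Syst. Control Lett.*, vol. 20, 1993.

[11] J. C. Willems, *The Analysis of Feedback Systems*. MIT Press, 1971.

[12] R. R. Phelps, "Gaussian null sets and differentiability of Lipschitz map on Banach spaces," *Pacific J. Math.*, vol. 77, 1978.

[13] L. Brickman, "On the field of values of a matrix," *Proc. Amer. Math. Soc.*, vol. 12, 1961.

[14] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[15] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[16] R. Pates, "The scaled relative graph of a linear operator," arXiv:2106.05650, 2021.

[17] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

[18] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

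[19] M. Christ and A. Kiselev, "Maximal functions associated to filtrations," *J. Funct. Anal.*, vol. 179, 2001.
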